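# On the Smoothed Complexity of Bimatrix Games under Altruism and Spite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing a Nash equilibrium of a bimatrix game remains PPAD-complete when the players place weights $\lambda_R,\lambda_C\in(-1,1)$ on each other's payoffs. We show that these weights do decide the complexity once the payoffs of an $n\times n$ game in $[0,1]$ are perturbed by independent Gaussian noise of standard deviation $\sigma$. Suppose that $\lambda_R\lambda_C$ is bounded away from $1$, and call $\lambda_R+\lambda_C$ the net altruism. For every $\sigma$ below a constant, we determine the critical net altruism up to a constant factor: it is $1/(\sigma\sqrt{\log n})$. Above this order, an exact equilibrium can be found in linear time with high probability. Below it, the problem is PPAD-hard under randomized reductions. Moreover, for fixed weights with a negative sum, however close to zero, hardness persists up to $\sigma=n^{1/2-\varepsilon}$ for every fixed $\varepsilon>0$.

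## 1 Introduction

Players are usually modelled as self-interested, although people in experiments care about what their opponents receive [9]. Fasoulakis, Bakopoulos, Akasiadis and Chalkiadakis [7] asked whether this affects the complexity of equilibrium computation. In their model, a game $(R,C)$ is played as $(R+\lambda_RC,\ C+\lambda_CR)$, where a positive weight expresses altruism and a negative one spite. They proved that finding a Nash equilibrium is PPAD-complete for all $\lambda_R,\lambda_C\in(-1,1)$.

The worst case therefore cannot tell these behaviours apart. The transformation is invertible, so whoever designs the instance can undo it. The designer cannot, however, undo its effect on random fluctuations of the payoffs. This suggests asking the question in the framework of smoothed analysis [13], where an arbitrary game with payoffs in $[0,1]$ is perturbed by Gaussian noise of standard deviation $\sigma$.

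We show that the answer is then governed by the *net altruism* $\alpha=\lambda_R+\lambda_C$. Our results are summarized below. The two hardness results assume that $\lambda_R\lambda_C\le1-\eta$ for a fixed $\eta>0$, and they use randomized reductions. The constant $c>0$ depends only on $\eta$.

| Behaviour | Noise | Finding an exact equilibrium |
|---|---|---|
| $\alpha\ge24/(\sigma\sqrt{\ln n})$ | $\sigma\le1$ | linear time, with high probability (Theorem 1) |
| $\alpha\le c/(\sigma\sqrt{\ln n})$ | $\sigma\le c$ | PPAD-hard (Theorem 3) |
| fixed weights with $\alpha<0$ | $\sigma\le n^{1/2-\varepsilon}$ | PPAD-hard (Theorem 2) |

The first two rows determine, up to a constant factor, how much altruism makes equilibria tractable. For a small fixed $\sigma$ and fixed weights, the problem is easy if $\alpha>0$ and hard if $\alpha\le0$. Self-interest thus lies exactly on the boundary, on its hard side. The third row shows that any fixed net spite keeps the problem hard when the noise is polynomially larger than the game itself.

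The closest earlier result is the smoothed hardness theorem of Boodaghians, Brakensiek, Hopkins and Rubinstein [4], for selfish players and noise supported in a small interval. We follow the outline of their reduction, which requires every equilibrium to be spread over many strategies. They obtain this by overpowering the noise with a zero-sum gadget. In our range the largest noise entries can far exceed any admissible gadget, so a different argument is needed. We give each strategy in the support a weight, and compare the payoffs that equilibrium requires with what the noise can supply on every level set of these weights.

## 2 Preliminaries

**Basic game-theoretic concepts.** In an $n\times n$ game $(A,B)$, mixed strategies $x,y$ give the payoffs $x^TAy$ and $x^TBy$. The profile is an $\varepsilon$-Nash equilibrium if no player gains more than $\varepsilon$ by deviating, and a Nash equilibrium (NE) if $\varepsilon=0$. A social optimum is a cell that maximizes the sum of the payoffs.

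We write $L=\ln n$, $\|\cdot\|$ for the Euclidean norm, and $\hat x=x/\|x\|$, so that $\|\hat x\|_1=1/\|x\|$. "With high probability" (whp) means with probability $1-o(1)$ as $n\to\infty$.

**Altruism and spite.** As in [7], the levels $\lambda_R,\lambda_C\in[-1,1]$ turn $(R,C)$ into the modified game $(R+\lambda_RC,\ C+\lambda_CR)$. We put $\alpha=\lambda_R+\lambda_C$.

**Definition 1 (Smoothed Nash).** An adversary chooses a base game $(R^0,C^0)$ with entries in $[0,1]$. Adding an independent $N(0,\sigma^2)$ variable to every entry gives $(R,C)$. The task is to find an NE of the modified game of $(R,C)$.

The parameters may depend on $n$, provided that they are computable in time polynomial in $n$. Entries are read digit by digit, and an output within $\ell_1$-distance $1/n$ of an exact NE is accepted.

We call the problem *PPAD-hard* if the following holds. Any polynomial-time algorithm that succeeds with probability $\Omega(1)$ for every base game yields a randomized polynomial-time algorithm for all of PPAD.

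**Tools.** We use the following results.

- **(T1)** Finding an $m^{-1/2}$-NE of an $m\times m$ game with entries in $[0,1]$ is PPAD-complete [5].
- **(T2)** If $A$ has independent centred subgaussian entries with bounded variance proxy, then whp $|x^TAy|=O(\sqrt L)(\|x\|+\|y\|)$ for all mixed strategies $x,y$ [4, Lemma 3].
- **(T3)** Let $G$ be a standard Gaussian matrix and $\mathcal X,\mathcal Y$ compact sets of unit vectors. Then $\mathbb E\min_{y\in\mathcal Y}\max_{x\in\mathcal X}x^TGy\ge w(\mathcal X)-w(\mathcal Y)$, where $w(\mathcal X)=\mathbb E\max_{x\in\mathcal X}\langle g,x\rangle$ for a standard Gaussian vector $g$ [8].
- **(T4)** A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at least a positive absolute constant on $[-1/9,1/9]$ [10].
- **(T5)** (Kac–Rice formula [1, Ch. 6].) Let $F$ be a smooth Gaussian field from a $k$-dimensional manifold to $\mathbb R^k$, with nondegenerate values. For measurable $g\ge0$,
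$$\mathbb E\sum_{F(z)=0}g(z)=\int g(z)\,p_{F(z)}(0)\,\mathbb E\big[|\det dF(z)|\ \big|\ F(z)=0\big]\,dz.$$

We also use the following consequence of $\ln z\le z$, valid for positive $k,k_0,\Theta$:
$$k\ln(k_0/k)\le k\ln\Theta+k_0/\Theta.\tag{1}$$

## 3 Game theoretic aspects of perturbed games

Put $d_R=\sqrt{1+\lambda_R^2}$ and $d_C=\sqrt{1+\lambda_C^2}$. Divide the two modified matrices by $\sigma d_R$ and $\sigma d_C$, and subtract constants. This preserves the equilibria and gives the *normal form*
$$(D+G,\ D'+H).$$
Here $D,D'$ come from the base game and have entries in $[-1/\sigma,1/\sigma]$. The pairs $(G_{ij},H_{ij})$ are independent, and each consists of two standard normal variables with correlation
$$\rho=\frac{\alpha}{d_Rd_C},\qquad\text{so that}\qquad 1-\rho^2=\frac{(1-\lambda_R\lambda_C)^2}{d_R^2d_C^2}.$$

Suppose that $\lambda_R\lambda_C\le1-\eta$. Then $1-|\rho|\ge\eta^2/8$. Moreover, every pair $(D,D')$ with entries of absolute value at most $\eta/(6\sigma)$ comes from a base game. It suffices to invert the transformation, as in [7]:
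$$R^0=\frac12+\sigma\,\frac{d_RD-\lambda_Rd_CD'}{1-\lambda_R\lambda_C},\qquad C^0=\frac12+\sigma\,\frac{d_CD'-\lambda_Cd_RD}{1-\lambda_R\lambda_C}.$$

Both hardness proofs use the block construction of [4]. Take an $m\times m$ game with entries in $[0,1]$, and let $n$ be a fixed power of $m$. Replace each strategy by a *block* of $n/m$ copies, obtaining $(P,Q)$. We consider games
$$(A+\delta P,\ B+\delta Q),\tag{2}$$
where $A$ and $B$ each satisfy the hypothesis of (T2) and can be sampled efficiently.

**Lemma 1.** *Suppose that (2) is, up to scaling, the normal form of an instance of Smoothed Nash, whose base game may be random but is independent of the noise. Suppose also that whp every NE has $\|x\|,\|y\|\le\beta$, where $\sqrt L(\beta+\sqrt{m/n})\le\delta/m$. Then Smoothed Nash is PPAD-hard.*

*Proof.* Let $z$ be uniform on a block of rows. At an NE, (T2) gives
$$\delta(z-x)^TPy\le|x^TAy|+|z^TAy|=O(\sqrt L)\big(\beta+\sqrt{m/n}\big).$$
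The same holds for the columns. Hence the block masses of $x$ and $y$ form an $O(1/m)$-NE of the $m\times m$ game. The reduction samples (2) to polynomially many digits, runs the algorithm, checks the result, and repeats if necessary. Now apply (T1). ∎

## 4 Computing a Nash equilibrium under altruism

**Theorem 1.** *Suppose that $\alpha\sqrt{\ln n}\ge24\max\{1,1/\sigma\}$. Then, for every base game, whp the modified game has a pure NE, which can be found with $O(n^2)$ arithmetic operations. If also $\lambda_R=\lambda_C$ and $\alpha\sqrt{\ln n}\to\infty$, then whp the social optimum of $(R,C)$ is such an NE.*

*Proof.* Call a cell *good* if $G_{ij},H_{ij}>\sqrt{2L}+2/\sigma$. A good cell is an NE unless another entry of $G$ in its column, or of $H$ in its row, exceeds $\sqrt{2L}$. A given entry does so with probability $O(1/(n\sqrt L))$.

The matrices $X=(G+H)/2$ and $Y=(G-H)/2$ are independent, with entry variances $(1+\rho)/2$ and $(1-\rho)/2$. A standard normal variable exceeds $2\sqrt L-1$ with a probability $p$ such that $n^2p\to\infty$. Since $\rho\ge\alpha/2$ and $\sqrt{1+\rho}\ge1+0.4\rho$, each $X_{ij}$ exceeds
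$$t=\sqrt{2L}+\alpha\sqrt L/4-1$$
with probability at least $p$. A cell with $X_{ij}>t$ and $|Y_{ij}|\le1$ is good, so whp a good cell exists.

Condition on the position of the first good cell in a fixed order. Each other cell is either unconditioned or conditioned not to be good. This does not raise its probability of exceeding $\sqrt{2L}$. Hence the first good cell is whp an NE. Computing column and row maxima finds all pure NE.

If $\lambda_R=\lambda_C$, the social optimum maximizes $X+(D+D')/2$, so its position is independent of $Y$. Whp it has $X_{ij}\ge t-2/\sigma$ and $|Y_{ij}|<\alpha\sqrt L/24$, and is therefore good. Conditioning on its position and value only imposes upper bounds on the other entries of $X$. So it is whp an NE. ∎

In [7], the social optimum is shown to be a $(1-\lambda)$-NE when $\lambda_R=\lambda_C=\lambda>0$. For fixed $\lambda,\sigma>0$, Theorem 1 makes it whp an exact one.

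## 5 Computational complexity under spite

We will add up the best-response conditions of the supported strategies with suitable weights. The following lemma chooses the weights. Sums over $i,j$ range over the supports.

**Lemma 2.** *Fix $r\in(0,1)$. Let $\hat x,\hat y\ge0$ be unit vectors and put $\nu=\|\hat x\|_1+\|\hat y\|_1$. There are weights $s_i=\Theta(\nu\hat x_i)$ and $s'_j=\Theta(\nu\hat y_j)$, with constants depending only on $r$, such that*
$$\sum_{i,j}\frac{s_i^2\hat y_j^2+s_j'^2\hat x_i^2-2r\,s_is'_j\hat x_i\hat y_j}{\min\{s_i,s'_j\}}\ \le\ \|s\|_1+\|s'\|_1-\frac{r^3\nu^2}{32}.\tag{3}$$

*Proof.* Let $b=8/(r^2\nu)$, and let $a\le rb$ be chosen below. Define $f(z)=z/a$ on $[0,a]$, $f(z)=1$ on $[a,b]$, and $f(z)=z/b$ for $z\ge b$. Put $s_i=f(\hat x_i)$ and $s'_j=f(\hat y_j)$.

For a pair $(i,j)$, let $z\ge z'$ be the two numbers $\hat x_i,\hat y_j$. Subtracting $s_i\hat y_j^2+s'_j\hat x_i^2$ from its term in (3) leaves
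$$f(z)zz'(\chi-2r),\qquad\text{where}\quad \chi=\frac{z'}{z}\Big(\frac{f(z)}{f(z')}-1\Big)\le\frac{f(z)/z}{f(z')/z'}\le1.$$
The subtracted quantities sum to $\|s\|_1+\|s'\|_1$. Call a pair *bad* if $\chi>r$. The remainders sum to at most
$$-r\sum_{\text{all}}f(z)zz'+\sum_{\text{bad}}f(z)zz'.$$
Since $f(z)\ge(z+z')/(2b)$, the first sum is at least $\nu/(2b)$.

A bad pair with $z>b$ has $z'>rb$. Such pairs contribute at most $\sum z^2z'^2/(rb^2)\le r\nu/(8b)$.

A bad pair with $z\le b$ has $z'<a$ and $z<a/r$. Such pairs contribute at most
$$\nu\sum_{z<a/r}z\min\{z/a,1\},$$
where $z$ runs over the entries of both vectors. Summed over all the choices $a=2^{-l}rb$ with $l\ge1$, this is at most $\nu^2(\log_2(1/r)+3)$. So for some $l$ bounded in terms of $r$, it is at most $r^3\nu^2/64=r\nu/(8b)$.

With this $a$, the remainders sum to at most $-r\nu/(4b)=-r^3\nu^2/32$. ∎

**Theorem 2.** *Fix $\lambda_R,\lambda_C$ with $\lambda_R+\lambda_C<0$ and $\lambda_R\lambda_C\ne1$, and fix $\varepsilon\in(0,1/2)$. Then Smoothed Nash is PPAD-hard for every $\sigma\le n^{1/2-\varepsilon}$.*

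*Proof.* Put $r=-\rho\in(0,1)$. By Section 3, we can realize (2) with $(A,B)=(G,H)$ and $\delta=\Theta(n^{-1/2+\varepsilon})$. Let $m=n^\gamma$ for a small constant $\gamma<\varepsilon/4$. Constants in $O(\cdot)$ will not depend on $\gamma$. By Lemma 1, it suffices to show that whp no NE has
$$\min\{\|\hat x\|_1,\|\hat y\|_1\}<n^{1/2-\varepsilon/2}.\tag{4}$$

**Best responses have high payoffs.** We claim that whp, for every block $\mathcal B$ and every unit vector $\hat y\ge0$,
$$\max_{i\in\mathcal B}(G\hat y)_i\ge\begin{cases}\sqrt{2\ln\big(n/(mL\|\hat y\|_1^2)\big)}-O(1)&\text{if }\|\hat y\|_1\le n^{1/2-\varepsilon/4},\\ -3\sqrt{mL}&\text{always.}\end{cases}\tag{5}$$
The second bound holds because whp every column of $G$ has average at least $-3\sqrt{mL/n}$ on every block.

For the first bound, round $\|\hat y\|_1$ up to a power of two $\nu_0$, and put $k=\lceil\nu_0^2L\rceil$. Let $\mathcal Y$ consist of the unit vectors of $\ell_1$-norm at most $\nu_0$, so that $w(\mathcal Y)=O(\sqrt k)$. Let $\mathcal X$ consist of the normalized indicators of the $k$-subsets of $\mathcal B$. Splitting $\mathcal B$ into $k$ groups gives
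$$w(\mathcal X)\ge\sqrt k\,\Big(\sqrt{2\ln(n/(mk))}-O(1)\Big).$$
The min–max in (T3) is $1$-Lipschitz in $G$. It therefore falls $2\sqrt L\le2\sqrt k$ below its mean with probability at most $n^{-2}$. Dividing by $\sqrt k$ and taking a union bound over $\mathcal B$ and $\nu_0$ proves (5). The same bounds hold for $H$ and the columns.

Now consider an NE satisfying (4), with $\nu,s,s'$ as in Lemma 2. Put
$$\Sigma=\|s\|_1+\|s'\|_1=O(\nu^2),\qquad \ell=\max\{\ln(n/\nu^2),\ \varepsilon L/2\},\qquad t=\sqrt{2\ell}.$$
Since $P$ is constant on blocks, every supported row maximizes $(G\hat y)_i$ within its block.

If $\|\hat y\|_1\le n^{1/2-\varepsilon/4}$, then (5) gives $(G\hat y)_i\ge t(1-O(\gamma)-o(1))$ on the support. Otherwise (4) gives $\|s\|_1=O(n^{-\varepsilon/4}\nu^2)$, and (5) gives $s^TG\hat y\ge t\|s\|_1-o(\nu^2)$. Treating the columns in the same way, we obtain
$$t\,(s^TG\hat y+\hat x^THs')\ge2\ell\,\big(\Sigma-(O(\gamma)+o(1))\nu^2\big).\tag{6}$$

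**The noise cannot supply these payoffs.** Discard the strategies whose entry in $\hat x$ or $\hat y$ is below $n^{-4}$. Round the weights $s_i,s'_j$ down to powers of $1+1/L$. Inequality (6) survives, because it was derived strategy by strategy and whp all entries of $G,H$ are $O(\sqrt L)$.

Next, replace each $t\hat x_i$ and $t\hat y_j$ by an adjacent power of $1+1/L$, called $u_i$ and $u'_j$. By linearity, we can choose the directions so that the left side of (6) does not decrease. Give row $i$ the label $(s_i,u_i)$ and column $j$ the label $(s'_j,u'_j)$. There are at most $L^5$ possible labels.

For labelled sets $S$ of rows and $T$ of columns, put $a_{ij}=s_iu'_j/\min\{s_i,s'_j\}$ and $b_{ij}=s'_ju_i/\min\{s_i,s'_j\}$, and define
$$X(S,T)=\sum_{S\times T}\Big(a_{ij}G_{ij}+b_{ij}H_{ij}-\tfrac12\big(a_{ij}^2+b_{ij}^2-2ra_{ij}b_{ij}\big)\Big).$$
For fixed labelled sets, $\mathbb Ee^{X}=1$. Let $\mathcal E(k)=k\ln(enL^6/k)$ and $\mathcal E(0)=0$. By Markov's inequality and a union bound, whp all labelled sets satisfy
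$$X(S,T)\le\mathcal E(|S|)+\mathcal E(|T|).$$

Apply this to $S_\tau=\{i:s_i\ge\tau\}$ and $T_\tau=\{j:s'_j\ge\tau\}$, and integrate over $\tau>0$. Cell $(i,j)$ is counted with weight $\min\{s_i,s'_j\}$. So the linear terms integrate to $s^TGu'+u^THs'$.

The terms of (3) are nonnegative, and rounding changes each by a factor $1+O(1/L)$ because $r<1$. Hence the subtracted quadratic terms integrate to at most $\ell(\Sigma-r^3\nu^2/32+o(\nu^2))$.

Finally, (1) with $k_0=\nu^2$ and $\Theta=(1+\tau)^2$ gives
$$\mathcal E(k)\le k\big(\ell+O(\ln L)+2\tau\big)+\frac{\nu^2}{(1+\tau)^2}.$$
Since $\int|S_\tau|\,d\tau=\|s\|_1$ and $\int2\tau|S_\tau|\,d\tau=\|s\|^2=O(\nu^2)$, the two $\mathcal E$-terms integrate to at most $\ell(\Sigma+o(\nu^2))$. Altogether,
$$s^TGu'+u^THs'\le\ell\,\big(2\Sigma-r^3\nu^2/32+o(\nu^2)\big).$$
For small enough $\gamma$, this contradicts (6). ∎

## 6 Computational complexity under insufficient altruism

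We now show that Theorem 1 is tight up to a constant factor when $\sigma$ is at most a small constant.

**Theorem 3.** *For every $\eta>0$ there is $c\in(0,1)$ such that Smoothed Nash is PPAD-hard whenever $\lambda_R\lambda_C\le1-\eta$, $\sigma\le c$ and $\alpha\sigma\sqrt{\ln n}\le c$.*

The base game will contain a random zero-sum game. Part of it cancels the effect of altruism, and the rest has constant amplitude $K$. The previous proof could afford to lose a small multiple of $\ln n$ per strategy in its union bound. Here we can afford only $O(\ln K)$. Steps 1 and 2 locate the equilibrium payoffs with this accuracy, and Steps 3 to 6 refine the level-set argument.

*Proof.* Let $K$ be a large integer constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $\eta$ but not on $K$, while $o(\cdot)$ refers to $n\to\infty$ with $K$ fixed. We state most definitions for the rows. A prime on a number or a vector denotes its counterpart for the columns.

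**The construction.** Let $\psi(z)=\ln(\sinh z/z)$ be the logarithmic moment generating function of the uniform law on $[-1,1]$. It satisfies $0<\psi''\le1/3$, and $\psi(z)=\Omega(\min\{z,z^2\})$ for $z\ge0$. In (2), take $n=m^{4K^2}$, $\delta=m^{-2}$ and
$$A=G+W+Z,\qquad B=H+W-Z,\qquad Z=KU+Z^0.$$
In this section, $G,H,W,U,Z^0$ are *independent* matrices with i.i.d. entries. Those of $G$ and $H$ are standard normal, those of $W$ are $N(0,\omega)$, and those of $U$ are uniform on $[-1,1]$.

- If $\rho\ge0$, let $\omega=\rho/(1-\rho)$. An entry of $Z^0$ is $L^{-1/2}$ times a sum of $\lceil8\omega L/\min_{[0,3]}\psi''\rceil$ independent uniform variables on $[-1,1]$. The noise supplies $(G+W,H+W)$.
- If $\rho<0$, let $\omega=0$. An entry of $Z^0$ is $N(0,|\rho|/(1-|\rho|))$. The noise supplies $(G+Z^0,H-Z^0)$.

In both cases, multiplying by $\sqrt{1-|\rho|}$ gives the normal form. The part left to the base game has entries of size at most $K+2+O(\max\{\alpha,0\}\sqrt L)$. This is below $\eta/(6\sigma)$ if $c$ is small in terms of $K$ and $\eta$. By Lemma 1, it suffices to prove that whp every NE has $\|x\|,\|y\|\le n^{-1/5}$.

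Let $\Xi$ be the logarithmic moment generating function of $Z^0_{ij}$. Then $\Xi''=O(1)$, and $\Xi''\ge8\omega$ on $[0,3\sqrt L]$. Define
$$\Psi(a,b)=\ln\mathbb Ee^{aA_{ij}+bB_{ij}}=\frac{a^2+b^2+\omega(a+b)^2}{2}+\psi(K(a-b))+\Xi(a-b),$$
and $\Lambda(a)=\Psi(a,0)$. For large $K$ we have $1+\omega\le\Lambda''\le K^2$. In particular, whp all entries of $A$ and $B$ have size at most $3K\sqrt L$, and we assume this from now on.

The zero-sum part enters the proof through the inequality
$$\Psi(a,b)\le\Lambda(b)+\frac{1+\omega}{2}a^2-\psi(Ka/5)\qquad\text{for }0\le a\le\tfrac53b,\ \ b\le3\sqrt L.\tag{7}$$
To verify it, note that $|b-a|\le b-a/5$ and $b-a/5\ge2b/3$. Convexity then gives
$$\psi(Kb)-\psi(K(b-a))\ge\psi(Ka/5),\qquad \Xi(b)-\Xi(b-a)\ge\frac a5\cdot8\omega\cdot\frac{2b}3\ge\omega ab,$$
and (7) follows. By symmetry, (7) also implies that $\Psi(a,b)\le\Lambda(a)+\Lambda(b)$ on $[0,3\sqrt L]^2$.

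**Step 1: the type of an equilibrium.** Let $(x,y)$ be an NE with supports $S,T$. Almost surely the game is nondegenerate, so $|S|=|T|$. Put $h=\lceil\ln L\rceil$ and
$$M=\sqrt L\,(\|\hat x\|_1+\|\hat y\|_1),\qquad\mu=1+\sqrt L\cdot(\text{sum of all but the $h$ largest entries of }\hat x).$$
Define $\mu'$ from $\hat y$ in the same way. Round $M,\mu,\mu'$ up to powers of two, and put $k_0=\mu\mu'+M$.

Let $v=\max_i((A+\delta P)\hat y)_i$ and $v_i=v-\delta(P\hat y)_i$. Then $(A\hat y)_i\le v_i$, with equality on $S$. Put
$$\Lambda_y(t)=\sum_j\Lambda(t\hat y_j),\qquad I_y(t)=t\Lambda_y'(t)-\Lambda_y(t).$$
We have $1\le\Lambda_y''\le K^2$, and $t\le\frac{d}{dt}I_y(t)\le K^2t$ for $t\ge0$.

Let $\bar t_i$ be the solution of $\Lambda_y'(t)=v_i$, clipped to $[0,2\sqrt L]$. Round it down by at most $2/L$ to
$$t_i=\big(\lfloor L\bar t_{\min}\rfloor+\lfloor L(\bar t_i-\bar t_{\min})\rfloor\big)/L,$$
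and put $q_i=e^{-I_y(t_i)}$. By construction,
$$t\,v_i\ge t\,\Lambda_y'(t)\qquad\text{for }0\le t\le t_i.\tag{8}$$

The *type* of the NE consists of $M,\mu,\mu'$ and all the $t_i,t'_j$. The $\bar t_i$ are constant on blocks and differ by at most $\delta\|\hat y\|_1$. So, for given $M$, the number of types is at most
$$M^{O(1)}(1+\delta\sqrt LM)^{2m}=e^{o(M)}.$$

We also need a lower bound on tail probabilities. For fixed $\hat y$ and $v_i$, a fresh row of $A$ satisfies
$$\Pr[(A\hat y)_i>v_i]\ge\pi_i-\frac1n,\qquad\text{where}\quad\pi_i=\frac{c_0\,q_i}{K\sqrt L}\tag{9}$$
and $c_0\in(0,1)$ is an absolute constant. If $\bar t_i=2\sqrt L$, this holds because $q_i\le1/n$.

Otherwise $v_i\le\Lambda_y'(t_i)+L^{-1/2}$. Tilt the law of $(A\hat y)_i$ exponentially by $t_i$. The tilted law is log-concave, with mean $\Lambda'_y(t_i)$ and variance in $[1,K^2]$. By (T4), it gives mass $\Omega(1/(K\sqrt L))$ to the interval $\Lambda_y'(t_i)+(L^{-1/2},2L^{-1/2})$. On that interval the original density is at least $e^{-4}q_i$ times the tilted one. This proves (9).

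**Step 2: equilibrium payoffs are high.** We claim that whp every NE satisfies
$$\sum_{i=1}^nq_i+\sum_{j=1}^nq'_j\le K^{O(1)}\sqrt L\,k_0.\tag{10}$$
Fix a type, supports $S,T$ of size $k$, and a number $N$. We count the equilibria with $\sum\pi_i+\sum\pi'_j\ge2N$.

Regard $\hat x,\hat y$ as points of the unit sphere of $\mathbb R^k$. An NE gives a zero of the map $(\hat y,v)\mapsto(A+\delta P)_{ST}\,\hat y-v\mathbf 1$ with $|v|=O(KM)$, and a zero of its counterpart. The Jacobian of this map is
$$\mathcal J=\left|\det\begin{pmatrix}(A+\delta P)_{ST}&\mathbf 1\\ \hat y^T&0\end{pmatrix}\right|.$$
It depends on $G_{ST}$ only through its action on $\hat y^\perp$, so it is independent of $G_{ST}\hat y$.

Apply (T5) conditionally on $W,Z$ in $S\times T$, and apply (9) to the independent cells in $S^c\times T$ and $S\times T^c$. With $\varphi$ the standard normal density, the expected count is at most the integral, over the admissible $(\hat x,\hat y,v,v')$, of
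$$\mathbb E\Big[\mathcal J\mathcal J'\prod_{i\in S}\varphi\big(v_i-((W+Z)\hat y)_i\big)\prod_{j\in T}\varphi\big(v'_j-(\hat x^T(W-Z))_j\big)\Big]\prod_{i\notin S}\Big(1-\pi_i+\frac1n\Big)\prod_{j\notin T}\Big(1-\pi'_j+\frac1n\Big).$$

Use $\varphi(z)\le e^{t^2/2-tz}$ with $t=t_i$ or $t=t'_j$. By (8) and $\Psi(a,b)\le\Lambda(a)+\Lambda(b)$, the expectation is at most
$$\prod_{i\in S}q_i\prod_{j\in T}q'_j\cdot\tilde{\mathbb E}[\mathcal J\mathcal J'],$$
where $\tilde{\mathbb E}$ tilts each pair $((W+Z)_{ij},(W-Z)_{ij})$ by $(t_i\hat y_j,\ t'_j\hat x_i)$.

Under this law the cells are independent, and the payoffs in cell $(i,j)$ have second moments $O(K^4)(1+\sqrt L\hat x_i)^2(1+\sqrt L\hat y_j)^2$. Divide row $i$ by $1+\sqrt L\hat x_i$ and column $j$ by $1+\sqrt L\hat y_j$. These factors have product at most $e^M$. Hadamard's inequality and independence of the rows give $\tilde{\mathbb E}\mathcal J^2\le e^{2M}(O(K^4)k)^k$. By Cauchy–Schwarz, the same bound holds for $\tilde{\mathbb E}[\mathcal J\mathcal J']$.

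For a fixed type, $\pi_i$ depends on the point $\hat y\in\mathbb R^k$ but not on $S$ or $T$. We can therefore sum over the supports using
$$\sum_{|S|=k}\ \prod_{i\in S}\pi_i\prod_{i\notin S}\Big(1-\pi_i+\frac1n\Big)\le2^k\prod_i\Big(1-\frac{\pi_i}2+\frac1n\Big)\le2^ke^{1-\sum_i\pi_i/2}.$$

Put $l=\max\{k-h,0\}$. The admissible $\hat x$ have spherical area at most $k^{h+1}(\mu/\sqrt L)^l/l!$. To see this, choose the positions of the largest entries and project along the largest one. The expected count over all supports is thus at most
$$e^{O(M)-N}\sum_k\big(O(K^6)Lk\big)^k\,k^{2h+2}\,\frac{(\mu\mu'/L)^l}{(l!)^2}\ \le\ \exp\big(O(M)+O(K^6)\mu\mu'-N\big).$$
Here we used $k\le l+h$, $k^l\le l!\,e^k$, $k^{3h+2}\le(3h+2)!\,e^k$ and $h\ln L=o(M)$.

A suitable $N=O(K^6)k_0$ makes this at most $e^{-2M}$. Summing over the types and over $M\ge\sqrt L$ proves (10).

**Step 3: weights and labels.** Suppose that an NE satisfies (10) and has $\max\{\|x\|,\|y\|\}>n^{-1/5}$. Then $k_0\le n^{0.7+o(1)}$. Let $t_0=\min_it_i$. This minimum is attained on a whole block, so (10) gives $I_y(t_0)\ge L/4$. Hence
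$$\sqrt{L/2}\,/K\le t_0\le2\sqrt L,$$
and likewise for $t'_0$. Define
$$u=t'_0\hat x,\qquad u'=t_0\hat y,\qquad\theta_i=\min\{t_i/t_0,\tfrac32\},$$
$$E_i=I_y(\theta_it_0),\qquad V_i=E_i+\sum_j\Lambda(\theta_iu'_j).$$
By (8), $\theta_i(Au')_i\ge V_i$ for $i\in S$. If $\theta_i=3/2$, then $E_i\ge I_y(t_0)+\frac58t_0^2\ge I_y(t_0)+\ln m$. Therefore
$$\sum_{i=1}^ne^{-E_i}\le2\sum_{i=1}^nq_i\le K^{O(1)}\sqrt L\,k_0.\tag{11}$$

Put $\zeta=K^{-2}$. Let the *grid* consist of the numbers $(1+\zeta)^{-l}$ and $\sqrt{1+l\zeta}$ for integers $l\ge0$. For $i\in S$, let $\underline u_i$ be $u_i$ rounded down to the grid. Give row $i$ the weight $s_i=\min\{\underline u_i,1\}$.

Call $y$ *spiked* if $\|s'\|^2\le\ln L$. Put $\kappa=0$ if $y$ is spiked, and $\kappa=\frac12\ln L$ otherwise. In both cases $\kappa\le\|s'\|^2$.

When $y$ is spiked, we cannot afford the factor $\sqrt L$ in (11). We recover it with a penalty. Let $T^*=\{j:s'_j=1\}$. Let $\xi$ be the restriction of $u'$ to $T^*$, rounded up to multiples of $1/L$. Then $|T^*|\le\ln L$ and $\|\xi\|\ge t_0/2$. Define
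$$w_i=\zeta\,\big|\theta_i(A\xi)_i-\lfloor V_i\rfloor\big|,\qquad e_i=\operatorname{sign}\sum_{j\notin T^*}A_{ij}u'_j.$$
When $y$ is not spiked, put $w_i=e_i=0$. In both cases, let $\theta_{ij}=\theta_i$ if $s'_j=1$, and $\theta_{ij}=\theta_i(1+\zeta e_i)$ otherwise. Then
$$\sum_j\theta_{ij}A_{ij}u'_j-w_i\ge V_i-1\qquad\text{for }i\in S.\tag{12}$$
This is immediate if $y$ is not spiked. Otherwise write $\theta_i(Au')_i=V_i+z$ with $z\ge0$, and let $z_1=\theta_i|\sum_{j\notin T^*}A_{ij}u'_j|$. The sum in (12) equals $V_i+z+\zeta z_1$, while $w_i\le\zeta(z+z_1+2)$.

With $s$ and the $\theta_{ij}$ held fixed, $\sum_{i,j}s_i\theta_{ij}A_{ij}u'_j$ is linear in $u'$. Replace each $u'_j$, $j\in T$, by an endpoint $\tilde u'_j$ of its grid interval, so that this sum does not decrease. Define $\tilde u_i$ symmetrically. The *label* of row $i$ is $(\underline u_i,\tilde u_i,e_i)$.

The *header* of the NE records its type and, for both players, the following data:

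- the integers $\lfloor E_i\rfloor$ and $\lfloor V_i\rfloor$;
- whether $y$ is spiked;
- if so, the ordered list of nonzero entries of $\xi$, without their positions.

The numbers $E_i,V_i\le4K^2L$ depend on $i$ only through $t_i$, which takes at most $1+\delta\sqrt LM$ values. So, for given $M$, there are $e^{o(M)}$ headers.

**Step 4: the union bound over level sets.** Let $S_\tau=\{i:s_i\ge\tau\}$ and $T_\tau=\{j:s'_j\ge\tau\}$ for $\tau\in(0,1]$. Put
$$a_{ij}=\frac{s_i\theta_{ij}\tilde u'_j}{\min\{s_i,s'_j\}},\qquad b_{ij}=\frac{s'_j\theta'_{ij}\tilde u_i}{\min\{s_i,s'_j\}},$$
$$X_\tau=\sum_{S_\tau\times T_\tau}\big(a_{ij}A_{ij}+b_{ij}B_{ij}-\Psi(a_{ij},b_{ij})\big)-\sum_{S_\tau}w_i-\sum_{T_\tau}w'_j.$$
The header and the labelled sets $S_\tau,T_\tau$ determine $X_\tau$ as a function of $(A,B)$, because $T^*\subseteq T_\tau$ can be read from the labels.

Fix such data, and let the matrices be random. The exponential of the first sum is a change of measure. Under it, $G,H,W,Z$ stay independent, and the entries of $G,H$ stay Gaussian with variance $1$. Given $W,Z$, each penalty depends on its own row of $G$ or column of $H$. If $y$ is spiked, each factor $e^{-w_i}$ has conditional mean $O(1/(\zeta\|\xi\|))=O(K^3/\sqrt L)$. In all cases,
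$$\mathbb Ee^{X_\tau}\le\Big(\frac{K^{O(1)}e^{\kappa}}{\sqrt L}\Big)^{|S_\tau|}\Big(\frac{K^{O(1)}e^{\kappa'}}{\sqrt L}\Big)^{|T_\tau|}.\tag{13}$$

For a large constant $c_1$ independent of $K$, define
$$\Gamma_\tau=\sum_{i\in S_\tau}\Big(\lfloor E_i\rfloor+\kappa+c_1\ln K+3\ln\frac{\underline u_i}{\tau}+\ln\frac{k_0}{|S_\tau|}\Big).$$
The sum of $(\tau/\underline u)^3$ over all labels with $\underline u\ge\tau$ is $O(K^2)$. Multiply $e^{-\Gamma_\tau}$ by the first factor of (13), and sum over the labelled sets of $k$ rows. By (11), the result is at most $(k/e^2)^k/k!\le e^{-k}$.

Hence, for each header and each $\tau$, the sum of $\mathbb Ee^{X_\tau-\Gamma_\tau-\Gamma'_\tau}$ over all pairs of labelled sets is at most $4$. Apply Markov's inequality at $M/\tau$ times the number of headers with that $M$. Summed over the headers and the grid points $\tau\le1$, the failure probability is $O(K^2/\sqrt L)$. So whp, for all the data simultaneously,
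$$X_\tau\le\Gamma_\tau+\Gamma'_\tau+\ln(1/\tau)+o(M).$$
This extends to all $\tau\in(0,1]$ by rounding $\tau$ up to the grid.

Integrate over $\tau\in(0,1]$ and use (12). The terms $s_iE_i$ and $s'_jE'_j$ cancel, and we are left with
$$\sum_{S\times T}\Delta_{ij}\le\mathcal R+\mathcal R'+o(M),\tag{14}$$
where
$$\Delta_{ij}=s_i\Lambda(\theta_iu'_j)+s'_j\Lambda(\theta'_ju_i)-\min\{s_i,s'_j\}\,\Psi(a_{ij},b_{ij}),$$
$$\mathcal R=\sum_{i\in S}s_i\Big(\kappa+O(\ln K)+3\ln\frac{u_i}{s_i}\Big)+\int_0^1|S_\tau|\ln\frac{k_0}{|S_\tau|}\,d\tau.$$
We will compare both sides of (14) with
$$\mathcal G=\sum_{S\times T}g_{ij},\qquad\text{where}\quad g_{ij}=\min\{u_i,u'_j\}\max\{s_i,s'_j\}^2.$$

**Step 5: the left side is $\Omega(K)\mathcal G$.** By symmetry, consider a cell with $u_i\ge u'_j$. Write $a=a_{ij}$ and $b=b_{ij}$. Then $a\le\frac32(1+O(\zeta))u_i$ and $(1-O(\zeta))u_i\le b\le3\sqrt L$, so (7) applies.

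The choice of the grid gives $|b-\theta'_ju_i|=O(\zeta\min\{u_i,1/u_i\})$. As $|\Lambda'(z)|\le K^2|z|$, it follows that $|\Lambda(b)-\Lambda(\theta'_ju_i)|=O(s_i^2)$. Thus
$$\Delta_{ij}\ge s_i\Lambda(\theta_iu'_j)-\frac{1+\omega}2\,s'_ja^2+s'_j\,\psi(Ka/5)-O(s'_js_i^2).$$

If $u'_j\ge1$, then $s_i=s'_j=1$ and $a^2=(\theta_iu'_j)^2+O(\zeta)$. The first two terms sum to at least $-O(1)$, and the third is $\Omega(K)u'_j=\Omega(K)g_{ij}$.

If $u'_j<1$, then $s_i/2\le a\le2s_i$. So $\Delta_{ij}\ge(\Omega(K)-O(1))s'_js_i^2$, and $g_{ij}\le2s'_js_i^2$.

For large $K$, both cases give $\Delta_{ij}=\Omega(K)g_{ij}$.

**Step 6: the right side is $O(\ln K)\mathcal G$.** Since $g_{ij}\ge s_is'_j\max\{s_i,s'_j\}$ and $\|s'\|\ge1$,
$$\|s\|_1\le\mathcal G,\qquad\kappa\|s\|_1\le\mathcal G,\qquad\|s\|^2\|s'\|_1\le\mathcal G.\tag{15}$$
If $u_i<1$, then $\sum_jg_{ij}\ge s_i\ge u_i/2$. If $u_i\ge1$, then $\sum_jg_{ij}\ge\min\{u_i,t_0\}=\Omega(u_i/K)$. Hence $\|u\|_1,\|u'\|_1=O(K)\mathcal G$, and so $M=O(K^2)\mathcal G$.

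In particular, the term $o(M)$ in (14) is $o(\mathcal G)$. Also, $s_i\ln(u_i/s_i)\le s_i\ln K+u_i/K$ by (1). So the sum in $\mathcal R$ is $O(\ln K)\mathcal G$.

For the integral in $\mathcal R$, apply (1) with $\Theta=K^2(1+\tau\mu')^2$. This bounds it by
$$\frac{k_0}{K^2\mu'}+2\sum_{i\in S}s_i\big(\ln K+\ln(1+s_i\mu')\big).$$
The first term is $O(M/K^2)=O(\mathcal G)$.

If $y$ is spiked, all but the $h$ largest entries of $u'$ are below $1$, so $\mu'\le2+O(K)\|s'\|_1$. Otherwise $\mu'\le2+O(K\sqrt L)\|s'\|_1$. In both cases,
$$\ln(1+s_i\mu')\le O(\ln K)+\kappa+s_i\|s'\|_1.$$
By (15), the integral is at most $O(\ln K)\mathcal G$. The same bounds hold for $\mathcal R'$.

Inequality (14) now reads $\Omega(K)\mathcal G\le O(\ln K)\mathcal G$, which is false for large $K$. So whp every NE has $\|x\|,\|y\|\le n^{-1/5}$, and Lemma 1 completes the proof. ∎

Theorems 1 and 3 give the following dichotomy.

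**Corollary 1.** *Fix $\eta>0$, levels with $\lambda_R\lambda_C\le1-\eta$, and $\sigma\in(0,c]$, where $c$ is the constant of Theorem 3. If $\lambda_R+\lambda_C>0$, then Smoothed Nash is solvable whp in linear time. If $\lambda_R+\lambda_C\le0$, then it is PPAD-hard.*

Note that only the sum of the levels matters. An altruist makes the game tractable even against a spiteful opponent, as long as her altruism exceeds the opponent's spite.

## 7 Related Work

The model of behaviour, and the question of its effect on complexity, come from [7]. Linear models of altruism and spite have a longer history in economics, for example in [9].

For selfish players, Chen, Deng and Teng [5] proved smoothed hardness under inverse-polynomial noise. Boodaghians et al. [4] extended it to noise supported in a small constant interval. By truncation, this covers Gaussian noise with $\sigma$ up to a small multiple of $1/\sqrt{\ln n}$. The block construction, Lemma 1, and the idea of adding a random zero-sum game are theirs.

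They also remark that the embedded hard game can be made polynomially smaller than their random zero-sum game and noise. There, the zero-sum part dominates the independent noise. In Theorem 2 it can be an arbitrarily small fixed fraction of the noise, and the ratio of noise to signal reaches $n^{1/2-\varepsilon}$.

Among results on purely random games, Bárány, Vempala and Vetta [2] showed that independent Gaussian payoffs give equilibria of support size two whp. Rinott and Scarsini [12] showed that the sign of the payoff correlation governs the number of pure equilibria. Theorem 1 is a version of their phenomenon that withstands an adversarial base game. Berg and Weigt [3] studied mixed equilibria of correlated games with methods of statistical physics.

The count in Step 2 is in the spirit of McLennan and Berg [11]. Imposing a separate first-moment constraint at each level of a hierarchy is familiar from Derrida's generalized random energy model [6].

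## 8 Conclusions and future work

Under Gaussian perturbations, altruism and spite change the complexity of Nash equilibria. For noise below a constant and $\lambda_R\lambda_C$ bounded away from $1$, the transition from PPAD-hardness to linear time occurs at net altruism of order $1/(\sigma\sqrt{\ln n})$. Under fixed net spite, short of the zero-sum case, hardness survives noise of size $n^{1/2-\varepsilon}$.

Our results leave several questions unanswered. The constants in Theorems 1 and 3 do not match, and Theorem 3 does not cover large constant $\sigma$. Theorem 1 relies on Gaussian tails, and it gives a high-probability guarantee rather than a bound on expected running time. Finally, we do not show that the exponent $1/2$ in Theorem 2 is optimal. Extending that theorem to $\sigma=n^{1+\varepsilon}$, where the base game becomes statistically undetectable, would give a worst-case to average-case reduction for Nash equilibria.
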